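# Shifted Cubes: Asymptotic Optimality of the Weaire–Phelan Structure for a Family of Nearly Cubic Surface Tensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the Weaire–Phelan structure is asymptotically optimal in an anisotropic version of Kelvin's problem. The surface tension is the norm dual to $(1-\varepsilon)|\cdot|_\infty+\varepsilon|\cdot|_1$, with $\varepsilon$ small. The competitors are all periodic partitions of $\mathbb R^3$ into sets of unit volume and finite perimeter, with any number of cells per period. The least energy per cell is $3-\frac32\varepsilon+O(\varepsilon^2)$. A deformed cube tiling with the Weaire–Phelan centers and neighbors attains it up to $O(\varepsilon^2)$. In every partition that does so, all but a fraction $O(\varepsilon)$ of the cells are locally arranged as in this tiling, up to any prescribed tolerance. Lattice tilings lose at first order in $\varepsilon$. With eight cells per cubic period, a layered foam is separated from the optimum by an energy barrier. The Euclidean Kelvin problem is not addressed.

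## 1 Introduction

Kelvin's problem asks for a partition of space into cells of equal volume with the least surface area [17]. The Weaire–Phelan structure [18] improves on Kelvin's own candidate. It has eight cells per period, two with 12 neighbors and six with 14. It is not known to be optimal, and it is not obvious why minimizing a surface energy should produce such an intricate pattern.

A clue comes from the experiments of Jacobs, Merkurjev and Esedoḡlu [9, Section 4.2]. They ran their volume constrained threshold dynamics from a randomly shifted lattice of eight cubes. Without noise, the flow stopped at an inferior foam. With noise, it found the Weaire–Phelan structure. This suggests looking for the origin of the structure among tilings by shifted cubes.

Our aim is to turn this suggestion into a theorem. For the surface tension $|\cdot|_1$, every tiling by translates of the unit cube is optimal, because each cell is a Wulff shape. A small perturbation of the surface tension breaks the tie. For one explicit perturbation with full cubic symmetry, we prove that the Weaire–Phelan arrangement is selected. Nothing is assumed about the shape, connectedness or combinatorics of the competing cells.

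The mechanism is simple. After the perturbation, two neighboring cubes can save energy by tilting their common face, and the saving is at most proportional to their lateral offset. This bound is largest when every coordinate section of the tiling is a brick wall whose rows are shifted by half a brick. Up to translation, exactly one cube tiling has this property, and it has the Weaire–Phelan centers and neighbors. Its faces can also be tilted compatibly, so the bound is attained to first order.

After a list of contributions, Section 2 reviews earlier work. Section 3 states and proves the main theorem. Section 4 applies it to optimal foams and to lattice tilings, and Section 5 to the energy landscape for eight cells. Section 6 concludes.

### Contributions

Let $\sigma_\varepsilon$ be the norm dual to $(1-\varepsilon)|\cdot|_\infty+\varepsilon|\cdot|_1$. All of the following concern small $\varepsilon$.

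- We determine the least energy per cell among all periodic unit volume foams up to $O(\varepsilon^2)$. It is $3-\frac32\varepsilon+O(\varepsilon^2)$ (Theorem 3.1). The Wulff inequality alone gives only the lower bound $3-3\varepsilon+O(\varepsilon^2)$.

- In any periodic foam within $O(\varepsilon^2)$ of the infimum, all but a fraction $O(\varepsilon)$ of the cells have Weaire–Phelan surroundings, to a prescribed radius and tolerance. If there are at most $c/\varepsilon$ cells per period, every cell does. The same holds for norms within $O(\varepsilon^2)$ of $\sigma_\varepsilon$, which include smooth uniformly convex ones (Corollary 4.1).

- Tilings by lattice translates of one cell, the class containing Kelvin's candidate, have energy at least $3-\frac75\varepsilon-o(\varepsilon)$, so they are not optimal (Proposition 4.2).

- With eight cells per cubic period, there is a layered foam from which every continuous path to the optimum must climb by at least $\frac14\varepsilon-o(\varepsilon)$ (Proposition 5.1).

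We do not identify an exact minimizer at fixed $\varepsilon$, and for large periods we do not exclude defects of density $O(\varepsilon)$.

## 2 Previous Work

In the plane, Hales proved that the hexagonal honeycomb is optimal [7]. Anisotropic planar versions were studied by Lángi and Wang [11] for convex cells, and by Nobili, Novaga and Paolini [16] for two cells per period.

In three dimensions, Kusner and Sullivan gave a rigorous comparison of the Weaire–Phelan and Kelvin foams [10]. Cesaroni and Novaga proved that an optimal lattice tiling exists for every norm [2]. Hales and Song [8], and Cesaroni and Novaga [3], recently proved that the truncated octahedron has the least area among parallelohedra of given volume. These results compare specific candidates or restrict the competitors to lattice tilings. We know of no earlier proof that a surface energy selects the Weaire–Phelan arrangement among arbitrary cells, even asymptotically.

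The cube tiling that appears below is known. It is obtained by cutting into cubes the square rods of the packing called *tetrastix* in [4], and its combinatorial relation to the Weaire–Phelan structure is an existing observation. General cube tilings of $\mathbb R^3$ are described in [13]. We prove the characterization we need directly.

Our lower bound uses Gromov's proof of the Wulff inequality, in the form given by Figalli, Maggi and Pratelli [5], who also showed how to extract boundary estimates from it. We rely on their stability theorem and on its crystalline strengthening by Figalli and Zhang [6]. Assigning a vector field to each cell and bounding the differences across interfaces is the paired calibration idea of Lawlor and Morgan [12].

## 3 Selection of the Weaire–Phelan Structure

A *periodic foam* $\mathbf\Sigma=(\Sigma_i)$ is a partition of $\mathbb R^3$, up to null sets, into sets of unit volume and finite perimeter that are permuted by the translations of a lattice $\Lambda$. The number $N$ of cells modulo $\Lambda$ equals the covolume of $\Lambda$. We write $\langle\cdot\rangle$ for the average over these $N$ cells. The cells are subsets of $\mathbb R^3$, so an interface between a cell and one of its own translates is counted.

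Given a norm $\sigma$, the energy per cell is

$$E(\mathbf\Sigma,\sigma)=\frac12\Big\langle\int_{\partial^*\Sigma_i}\sigma(\nu_i)\,dH^2\Big\rangle ,\tag{1}$$

where $\partial^*$ is the reduced boundary and $\nu_i$ the outer normal. Let $\kappa(\sigma)$ be the infimum of (1) over all periodic foams, with all lattices allowed.

Up to $H^2$-null sets, $\partial^*\Sigma_i$ is the disjoint union of the interfaces $\Gamma_{ij}=\partial^*\Sigma_i\cap\partial^*\Sigma_j$, $j\ne i$, and $\nu_j=-\nu_i$ on $\Gamma_{ij}$ [1, Theorem 4.17]. For nonnegative or summable $\Lambda$-invariant quantities $f_{ij}$, periodicity gives

$$\Big\langle\sum_j f_{ij}\Big\rangle=\Big\langle\sum_j f_{ji}\Big\rangle .\tag{2}$$

For $0<\varepsilon\le1$, let $\sigma_\varepsilon$ be the norm dual to

$$\|z\|_\varepsilon=|z|_\infty+\varepsilon\varphi(z),\qquad \varphi(z)=|z|_1-|z|_\infty .$$

If $n_1^*\ge n_2^*\ge n_3^*$ are the absolute values of the coordinates of $n$, then

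$$\sigma_\varepsilon(n)=\max\Big\{n_1^*,\ \frac{n_1^*+n_2^*}{1+\varepsilon},\ \frac{n_1^*+n_2^*+n_3^*}{1+2\varepsilon}\Big\},\qquad \frac{|n|_1}{1+2\varepsilon}\le\sigma_\varepsilon(n)\le|n|_1 .\tag{3}$$

Let $Q=[-\frac12,\frac12)^3$. A set $X$ is a *cube tiling* if the cubes $c+Q$, $c\in X$, partition $\mathbb R^3$. Two cubes are in *$k$-contact* if their centers differ by a vector $d$ with $|d_k|=1$ and $|d_l|<1$ for $l\ne k$. The contact has area $\prod_{l\neq k}(1-|d_l|)$ and *offset* $\delta=d-d_ke_k$.

Sliding three disjoint families of columns in the cubic lattice gives, for $s\in[0,1]^3$, the cube tiling

$$X(s)=2\mathbb Z^3+\Big(\{(0,0,0),(1,1,1)\}\cup\bigcup_{n=0,1}\{(n+s_1,0,1),\ (1,n+s_2,0),\ (0,1,n+s_3)\}\Big).$$

We call the slid columns parallel to $e_k$ the *$k$-columns*. Set $X_{\rm WP}=X(\frac12,\frac12,\frac12)$. This is the A15 point set, the set of centers of the Weaire–Phelan foam.

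In each period of $X_{\rm WP}$, two cubes have 12 contacts, all of area $\frac12$. The other six have 14 contacts: two of area $1$, four of area $\frac12$ and eight of area $\frac14$. The contacts are the pairs at distance $1$, $\sqrt5/2$ and $\sqrt6/2$, which are exactly the pairs of cells sharing a face in the Weaire–Phelan foam.

Fix a radius $R\ge2$ and a tolerance $0<\eta\le\frac1{10}$. We call $\Sigma_i$ an *$(R,\eta)$ Weaire–Phelan cell* if there are a translate $X'$ of $X_{\rm WP}$, a point $p\in X'$, and cells $\Sigma_{j(q)}$ for $q\in X'$ with $|q-p|\le R$, such that $j(p)=i$ and

$$|\Sigma_{j(q)}\,\triangle\,(q+Q)|\le\eta\ \text{ for all such }q,\qquad \sum_{j\ne i}\big|H^2(\Gamma_{ij})-a_j\big|\le\eta .\tag{4}$$

Here $a_{j(q)}$ is the area of contact between $p+Q$ and $q+Q$, and $a_j=0$ for all other cells. Such a cell has the 12 or 14 Weaire–Phelan neighbors, and its remaining interfaces have total area at most $\eta$. Let $\theta_{R,\eta}(\mathbf\Sigma)$ be the fraction of cells that are not of this kind.

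**Theorem 3.1.**

*(i) There are $\varepsilon_0,C>0$ such that for $0<\varepsilon\le\varepsilon_0$ there is a $2\mathbb Z^3$-periodic foam $\mathbf\Sigma^\varepsilon_{\rm WP}$ with*

$$E(\mathbf\Sigma^\varepsilon_{\rm WP},\sigma_\varepsilon)\le3-\tfrac32\varepsilon+C\varepsilon^2 .$$

*It is the image of the cube tiling $X_{\rm WP}$ under a bi-Lipschitz map $\mathrm{id}+O(\varepsilon)$.*

*(ii) For all $R,\eta$ there are $C,\gamma>0$ such that, for every $0<\varepsilon\le1$ and every periodic foam $\mathbf\Sigma$,*

$$E(\mathbf\Sigma,\sigma_\varepsilon)\ge3-\tfrac32\varepsilon-C\varepsilon^2+\gamma\,\varepsilon\,\theta_{R,\eta}(\mathbf\Sigma).\tag{5}$$

*In particular, $\kappa(\sigma_\varepsilon)=3-\frac32\varepsilon+O(\varepsilon^2)$.*

We prove (ii) in Sections 3.1–3.4 and (i) in Section 3.5. Constants may change from line to line. In the proof of (ii), they never depend on $\varepsilon$, $\Lambda$ or $\mathbf\Sigma$.

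### 3.1 Cube tilings

We start with the discrete problem that governs the first order in $\varepsilon$. Fix a Lipschitz function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[\frac34,\frac54]$ and vanishes outside $(\frac12,\frac32)$. For a locally finite set $X$ and $c\in X$, define

$$A_k(d)=\chi(|d_k|)\prod_{l\ne k}(1-|d_l|)_+,\qquad G(c)=\sum_{c'\in X}\sum_{k=1}^3A_k(c'-c)\sum_{l\ne k}|c'_l-c_l| .\tag{6}$$

Each summand is a Lipschitz function of $c'-c$ that vanishes for $|c'-c|\ge3$.

In a cube tiling, every line parallel to $e_k$ is tiled by unit intervals, so two cubes that meet a common such line have $d_k\in\mathbb Z$. Hence $G(c)$ is then the sum of $(\text{area})\times|\delta|_1$ over the contacts of $c+Q$.

**Proposition 3.2.** *In every cube tiling, $G(c)\le3$ for all $c$. Equality holds for all $c$ if and only if the tiling is a translate of $X_{\rm WP}$.*

*Proof.* Let $\alpha_k(x)\in\mathbb R/\mathbb Z$ be the $k$-th coordinate, modulo $1$, of the center of the cube containing $x$. These functions determine the tiling, and $\alpha_k$ does not depend on $x_k$. Below, $\{k,l,m\}=\{1,2,3\}$.

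A section $x_m=t$ is a tiling by unit squares. In it, $\alpha_k$ is a function of $x_l$ and $\alpha_l$ is a function of $x_k$. If $\alpha_k$ jumps at $x_l=y$, then no square straddles the line $x_l=y$, so $\alpha_l\equiv y+\frac12$. Thus one of the two functions is constant, and the section consists of rows.

Consider a square in such a section, and sum contact length times offset over its neighbors. Its own row contributes $0$. An adjacent row with relative shift $s\in[0,1)$ contributes $2s(1-s)\le\frac12$. So the sum is at most $1$. By Fubini's theorem, $G(c)$ is obtained by integrating this sum over the sections $x_m=t$ of $c+Q$ and adding over $m$. Hence $G(c)\le3$.

In $X_{\rm WP}$, the two kinds of cube have $G=12\cdot\frac12\cdot\frac12=3$ and $G=4\cdot\frac12\cdot\frac12+8\cdot\frac14\cdot1=3$.

Conversely, suppose $G\equiv3$. Locally, a section does not change when $t$ increases slightly. Hence consecutive rows are shifted by $\frac12$ in every section. Call a function into $\mathbb R/\mathbb Z$ a *square wave* if it is piecewise constant and jumps by $\frac12$ exactly at the points of a coset of $\mathbb Z$. We have shown:

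$(*)$ In every section $x_m=t$, one of $\alpha_k,\alpha_l$ is a constant $a$, and the other is a square wave with jumps at $a+\frac12+\mathbb Z$.

First, no $\alpha_m$ is constant on $\mathbb R^3$. Otherwise $(*)$, applied to sections normal to $e_k$ and to $e_l$, shows that $\alpha_k$ and $\alpha_l$ both change by $\frac12$ when $x_m$ increases by $1$. The sections $x_m=t$ and $x_m=t+1$ would then have square waves with the same jumps but different constants, contradicting $(*)$.

Next, both row directions occur among the sections normal to each $e_m$. Suppose instead that $\alpha_l$ is constant in all of them. Then $\alpha_l$ depends only on $x_m$. It is not constant, so it is the same square wave in every section normal to $e_l$. By $(*)$, $\alpha_m$ is then constant on $\mathbb R^3$, which we have excluded.

Let $I_l^k$ be the set of $t$ for which the section $x_l=t$ has rows parallel to $e_k$. The sets $I_l^k$ and $I_l^m$ are complementary and nonempty. The function $\alpha_k(x_l,x_m)$ is constant on each line $x_l=t\notin I_l^k$ and on each line $x_m=t\notin I_m^k$. Lines of the two kinds cross, so $\alpha_k$ equals a single constant outside $I_l^k\times I_m^k$. Translate the tiling so that these three constants are $0$.

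For $x_m\in I_m^k$, the function $\alpha_k$ is a square wave in $x_l$ that vanishes outside $I_l^k$. Hence $I_l^k$ contains a translate of $J=[-\frac12,\frac12)+2\mathbb Z$. So does its complement $I_l^m$. Therefore $I_l^k$ is a translate of $J$, and

$$\alpha_k=\tfrac12\,\mathbf 1_{I_l^k\times I_m^k}.$$

In a section with $x_m\in I_m^k$ we have $\alpha_l=0$, so $(*)$ shows that $I_l^k$ is $J$ or $J+1$. After an integer translation, $I_1^3=I_2^1=I_3^2=J$. The functions $\alpha_k$ are now those of $X_{\rm WP}$. □

We will also need to know that sliding columns is the only way to deform $X(s)$.

**Lemma 3.3.** *Let $s\in(0,1)^3$. In $X(s)$, the connected components of the graph of $k$-contacts are the individual $k$-columns and the set of all remaining cubes.*

*Proof.* By cyclic symmetry take $k=1$. Each $1$-column is clearly a component. The other cubes have integer first coordinate. Between the levels $0$ and $1$ there are the following contacts:

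- $(1,s_2,0)$ touches $(0,0,0)$, $(0,1,s_3)$ and $(0,1,s_3-1)$;
- $(1,1+s_2,0)$ touches $(0,1,s_3)$ and $(0,2,0)$;
- $(1,1,1)$ touches $(0,1,s_3)$ and $(0,1,1+s_3)$.

Together with their translates by $2\mathbb Ze_2+2\mathbb Ze_3$, these connect all such cubes at the two levels. The levels $1$ and $2$ are connected in the same way, and periodicity finishes the proof. □

### 3.2 Approximate tilings

The cells of a good foam are only close to cubes, so we need a stable form of Proposition 3.2. Call $X$ *separated* if $|c-c'|_\infty\ge\frac14$ for distinct $c,c'\in X$. On such sets $G$ is bounded by an absolute constant. We measure the failure to tile by

$$F(x)=\Big|1-\sum_{c\in X}\mathbf 1_{c+Q}(x)\Big|,\qquad F_L(c)=\int_{B_L(c)}F\,dx .$$

Call $c\in X$ an *$(R,\eta)$-point* if some translate $X'$ of $X_{\rm WP}$ contains $c$, and every $q\in X'$ with $|q-c|\le R$ is within $\eta$ of a point of $X$. If $X$ is periodic under a lattice $\Lambda$ of covolume $N$, write $[f]=N^{-1}\sum_{c\in X/\Lambda}f(c)$, and let $\bar F$ be the mean of $F$.

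**Proposition 3.4.** *For all $R,\eta$ there are $C,\gamma>0$ such that every periodic separated set $X$ satisfies*

$$[G-3]\le C\bar F-\gamma\,[\mathbf 1_Z],$$

*where $Z$ is the set of points of $X$ that are not $(R,\eta)$-points.*

*Proof.* We first show that there is an absolute constant $R_0$ such that

$$G(c)\le3+CF_{R_0}(c)\quad\text{at every }(R_0,\tfrac1{100})\text{-point }c.\tag{7}$$

Write the points of $X$ matched with $X'$ as $q+v(q)$, where $|v(q)|\le\frac1{100}$ and $v(c)=0$. Since $G$ is bounded, we may assume that $F_{R_0}(c)$ is small. Then $X$ has no unmatched point in $B_{R_0-3}(c)$, because most of its cube would be covered twice.

Let $q,q'\in B_{R_0-6}(c)$ be in $k$-contact. Take the square of side $\frac14$ at the center of their contact rectangle, and thicken it by $\frac14$ in both directions $\pm e_k$. This prism meets only the two cubes of $X$ matched with $q$ and $q'$. The integral of $F$ over it is $\frac1{16}|v_k(q)-v_k(q')|$. Thus $|v_k(q)-v_k(q')|\le16F_{R_0}(c)$.

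By periodicity of $X_{\rm WP}$, we can choose $R_0$ so that any two points of $X'\cap B_4(c)$ in the same component of Lemma 3.3 are joined by $k$-contacts inside $B_{R_0-6}(c)$. Within $B_4(c)$, the function $v_k$ is then constant on each component up to $CF_{R_0}(c)$. So these points of $X$ are within $CF_{R_0}(c)$ of an exact tiling, obtained from $X'$ by translating and sliding columns. Proposition 3.2 and the Lipschitz continuity of (6) give (7).

Increasing $R$ and decreasing $\eta$ only enlarges $Z$, so we assume $R\ge R_0$ and $\eta\le\frac1{100}$. We claim that, uniformly over separated sets:

(a) There are $L,\tau>0$ such that $c\notin Z$ whenever $F_L(c)\le\tau$ and $G\ge3-\tau$ on $X\cap B_L(c)$.

(b) For every $\tau'>0$ there are $L',C$ such that $G(c)\le3+\tau'+CF_{L'}(c)$ for all $c$.

Indeed, take separated sets $X_n\ni0$ with $F_n(0)\to0$, the integral being over $B_n(0)$. A subsequence converges locally to a set whose cubes cover almost every point exactly once. Since the cubes are half open, the limit is a cube tiling. The values of $G$ converge as well, so $\limsup G(0)\le3$ by Proposition 3.2. As $G$ is bounded, this proves (b). If also $G\ge3-\frac1n$ on $X_n\cap B_n(0)$, then the limit is a translate of $X_{\rm WP}$, which proves (a).

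Separation gives $[F_L]\le C_L\bar F$ for each $L$. Let $\ell=[\mathbf 1_{\{G<3-\tau\}}]$, and let $M$ bound the number of points of a separated set in a ball of the radius $L$ from (a). By (a),

$$[\mathbf 1_Z]\le M\ell+C\bar F .$$

Using (7) outside $Z$ and (b) on $Z$, we get

$$[G-3]\le[(G-3)_+]-\tau\ell\le\tau'[\mathbf 1_Z]-\tau\ell+C\bar F\le\Big(\tau'-\frac\tau M\Big)[\mathbf 1_Z]+C\bar F .$$

Choose $\tau'=\tau/(2M)$. □

### 3.3 A single cell

Let $S\subset\mathbb R^3$ have unit volume and finite perimeter, and let $S^{(1)}$ be its set of points of density one. Define the deficit

$$D=D(S)=\frac12\int_{\partial^*S}|\nu|_1\,dH^2-3\ \ge0 .$$

We use the following published facts.

1. *Transport* ([14], [5, Section 2]). There is a convex function on $\mathbb R^3$ whose gradient $T$ takes values in $\bar Q$ and pushes $\mathbf 1_S\,dx$ forward to $\mathbf 1_Q\,dx$. The derivative $\mathrm DT$ is a positive semidefinite matrix measure. Its absolutely continuous part $\nabla T$ has determinant $1$ almost everywhere on $S$.

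2. *Divergence theorem* ([5, Section 2]). If $V\in BV_{\rm loc}$ is bounded and $\operatorname{Div}V$ is nonnegative or has finite variation on $S^{(1)}$, then $\operatorname{Div}V(S^{(1)})=\int_{\partial^*S}V\cdot\nu\,dH^2$. Boundary values always mean inner traces. Unbounded $S$ is handled by cutoff functions.

3. *Stability* ([5, Theorem 1.1]). We have $\min_y|S\triangle(y+Q)|^2\le CD$.

4. *Crystalline stability* ([6, Theorem 1.4]). If $|S\triangle Q|$ is below an absolute constant, there is an axis-parallel box $P$ of unit volume with $|S\triangle P|\le C\,(D(S)-D(P))$.

Set

$$B=\int_{\partial^*S}T\cdot\nu\,dH^2-3,\qquad r=\sqrt B+D .$$

Here $B\ge0$ because $\operatorname{tr}\nabla T\ge3$ on $S$, and $B\le D$ because $T\in\bar Q$. In a good foam $D$ will be of order $\varepsilon$ on average. To reach an error of order $\varepsilon^2$, we need an estimate in which $D$ enters linearly.

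**Proposition 3.5.** *There is $c\in\mathbb R^3$ such that, with $w(x)=\min\{1,|T(x)-(x-c)|\}$,*

$$|S\triangle(c+Q)|+\int_{\partial^*S}w\,dH^2\le Cr .\tag{8}$$

*Proof.* The left side is at most $8+2D$, so we may assume that $D$ is small.

If a positive definite matrix has eigenvalues $\lambda_k$ and determinant $1$, then

$$\sum_k\lambda_k-3=\sum_k(\lambda_k-1-\log\lambda_k)\ge C^{-1}\sum_k\min\{|\lambda_k-1|,|\lambda_k-1|^2\}.$$

The singular part of $\mathrm DT$ is bounded by its trace. Since $B=\operatorname{Div}T(S^{(1)})-3$, the Cauchy–Schwarz inequality gives

$$|\mathrm DT-I\,dx|(S^{(1)})\le C(\sqrt B+B)\le Cr.\tag{9}$$

By facts 3 and 4, there is an open axis-parallel box $P$ of unit volume with $|S\triangle P|\le CD$ and $D(P)\le D$. Its sides lie in $[\frac12,2]$. Since $T\in\bar Q$, we have $\operatorname{Div}T(P)\le3+D$. On the other hand, $\operatorname{Div}T(P\cap S^{(1)})\ge3|P\cap S|\ge3-CD$. Hence $\operatorname{Div}T(P\setminus S^{(1)})\le CD$, and (9) yields $|\mathrm DT-I\,dx|(P)\le Cr$. By the Poincaré inequality on $P$, there is $c$ with

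$$\int_P|T(x)-(x-c)|\,dx\le Cr .\tag{10}$$

In particular $P-c$ lies in a fixed ball. For $f(y)=y_k$ and $f(y)=y_k^2$, we obtain

$$\int_Qf=\int_Sf(T)=\int_Pf(x-c)\,dx+O(r).$$

So the center of $P$ is $c+O(r)$ and its sides are $1+O(r)$. This proves $|S\triangle(c+Q)|\le Cr$.

For the boundary term, let $Y(x)$ be the point of $\bar Q$ nearest to $x-c$. This field is Lipschitz, $0\le\operatorname{div}Y\le3$, and $\operatorname{div}Y=3$ on $c+Q$. Therefore

$$\int_{\partial^*S}\big(\tfrac12|\nu|_1-Y\cdot\nu\big)\,dH^2=3+D-\int_S\operatorname{div}Y\le Cr,$$

and the integrand is nonnegative. By (9), (10) and the bound $|\mathrm Dw|\le|\mathrm DT-I\,dx|$,

$$\int_{\partial^*S}w\,Y\cdot\nu\,dH^2=\operatorname{Div}(wY)(S^{(1)})\le3\int_Sw+|\mathrm Dw|(S^{(1)})\le Cr .$$

Since $0\le w\le1$, adding the last two estimates gives $\int_{\partial^*S}\frac12w|\nu|_1\,dH^2\le Cr$. □

### 3.4 From cells to cubes

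Let $\mathbf\Sigma$ be a periodic foam. Apply Section 3.3 to each cell, compatibly with $\Lambda$, to obtain $T_i,D_i,B_i,r_i,c_i,w_i$. Put $Q_i=c_i+Q$.

Call a cell *regular* if $r_i\le r_0$, where the absolute constant $r_0$ is chosen so that (8) gives $|\Sigma_i\triangle Q_i|\le\frac18$. Two regular cells satisfy $|Q_i\cap Q_j|\le\frac14<(\frac34)^3$. So the centers of the regular cells form a periodic separated set $X$. The irregular cells make up a fraction at most $\langle r_i\rangle/r_0$, and thus (8) implies

$$\bar F\le C\langle r_i\rangle .\tag{11}$$

Set $G_i=G(c_i)$ for regular cells and $G_i=0$ for the others.

**Proposition 3.6.** *Every periodic foam satisfies*

$$E(\mathbf\Sigma,\sigma_\varepsilon)\ge3+\langle B_i\rangle-\frac\varepsilon2\langle G_i\rangle-C\varepsilon\langle r_i\rangle .\tag{12}$$

*Proof.* On $\Gamma_{ij}$ the vector $z=T_i-T_j$ has $|z|_\infty\le1$. Therefore

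$$z\cdot\nu_i\le\|z\|_\varepsilon\,\sigma_\varepsilon(\nu_i)\le\sigma_\varepsilon(\nu_i)+\varepsilon\varphi(z)|\nu_i|_1 .$$

By (2),

$$3+\langle B_i\rangle=\frac12\Big\langle\sum_j\int_{\Gamma_{ij}}(T_i-T_j)\cdot\nu_i\Big\rangle\le E(\mathbf\Sigma,\sigma_\varepsilon)+\frac\varepsilon2\Big\langle\sum_j\int_{\Gamma_{ij}}\varphi(T_i-T_j)|\nu_i|_1\Big\rangle.\tag{13}$$

It remains to bound the last average by $\langle G_i\rangle+C\langle r_i\rangle$.

For each of the six vectors $e=\pm e_k$, let $\mu_i^e$ be the measure $(\nu_i\cdot e)_+\,dH^2$ on $\partial^*\Sigma_i$. These measures add up to $|\nu_i|_1\,dH^2$, and $\mu_i^e=\mu_j^{-e}$ on $\Gamma_{ij}$. If $\Sigma_i$ is irregular, let $U_i^e=\emptyset$. Otherwise, let $U_i^e$ be the set of $x\in\partial^*\Sigma_i$ such that:

- $w_i(x)\le\frac1{16}$;
- $T_i(x)\cdot e\ge\frac12-\frac1{16}$;
- the oriented line $x+\mathbb Re$ meets $Q_i$, and $x$ is its last point in $\partial^*\Sigma_i$.

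We claim that

$$\sum_e\mu_i^e(\partial^*\Sigma_i\setminus U_i^e)\le Cr_i .\tag{14}$$

The total mass is $6+2D_i$, so this is clear for irregular cells. For regular cells, failure of the first condition is controlled by (8). Failure of the second is controlled by

$$\sum_e\int\big(\tfrac12-T_i\cdot e\big)\,d\mu_i^e=D_i-B_i\le D_i,$$

whose integrands are nonnegative.

For the third condition we use slicing [1, Section 3.11]. Almost every line in direction $e$ that meets $\Sigma_i$ in positive length has a last point in $\partial^*\Sigma_i$, and $\nu_i\cdot e>0$ there. By the area formula, the points satisfying the third condition have $\mu_i^e$-measure at least $1-|Q_i\setminus\Sigma_i|$. Summed over $e$, the remaining mass is at most $2D_i+6|Q_i\setminus\Sigma_i|$. This proves (14).

Define the good parts of the interfaces, and the mass they omit, by

$$\Gamma_{ij}^e=\Gamma_{ij}\cap U_i^e\cap U_j^{-e},\qquad\beta_i=\sum_j\sum_e\mu_i^e(\Gamma_{ij}\setminus\Gamma_{ij}^e).$$

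By (14) and (2),

$$\langle\beta_i\rangle\le C\langle r_i\rangle.\tag{15}$$

Suppose $\Gamma_{ij}^e\ne\emptyset$ with $e=\pm e_k$, and put $d=c_j-c_i$. On this set,

$$|T_i-T_j-d|\le w_i+w_j\le\tfrac18,\qquad\tfrac78\le(T_i-T_j)\cdot e\le1 .$$

Hence $|d\cdot e-1|\le\frac14$. In particular, only one sign of $e$ occurs for given $i,j,k$. Projection along $e$ is injective on $\Gamma_{ij}^e$, and its image lies in the projections of both $Q_i$ and $Q_j$. The area formula gives

$$\mu_i^e(\Gamma_{ij}^e)\le A_k(d).\tag{16}$$

Also, on $\Gamma_{ij}^e$,

$$\varphi(T_i-T_j)\le\sum_{l\ne k}|(T_i-T_j)_l|\le\sum_{l\ne k}|d_l|+2(w_i+w_j).$$

Elsewhere we use $\varphi(T_i-T_j)\le2$. Altogether,

$$\sum_j\int_{\Gamma_{ij}}\varphi(T_i-T_j)|\nu_i|_1\le G_i+2\beta_i+C\sum_j\int_{\Gamma_{ij}}(w_i+w_j).$$

Average this inequality and apply (2), (8) and (15). □

**Proof of Theorem 3.1(ii).** We first relate Weaire–Phelan cells to the set $X$. Let $R'=R+4$, and let $\eta'$ be small in terms of $R$ and $\eta$. Suppose that:

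- $\Sigma_i$ is regular and $c_i$ is an $(R',\eta')$-point of $X$;
- $\beta_i\le\eta'$;
- $r_j\le\eta'$ for all regular cells with $|c_j-c_i|\le R'+1$.

We claim that $\Sigma_i$ is an $(R,\eta)$ Weaire–Phelan cell. Take $p=c_i$, and let $c_{j(q)}$ be the point of $X$ matched with $q$. By (8), $|\Sigma_{j(q)}\triangle(q+Q)|\le C\eta'$, which is the first part of (4).

There is no other regular center within distance $3$ of $c_i$, since its cube would be almost filled by the cells $\Sigma_{j(q)}$. So (16), the Lipschitz continuity of $A_k$ and the bound $1\le|\nu_i|_1$ give

$$\sum_j\big(H^2(\Gamma_{ij})-a_j\big)_+\le\beta_i+C\eta'\le C\eta' .$$

Moreover $\sum_ja_j=6$. By lower semicontinuity of perimeter, $\sum_jH^2(\Gamma_{ij})\ge6-o(1)$ uniformly as $\eta'\to0$. Together these give the second part of (4), and the claim follows.

Let $Z\subset X$ consist of the points that are not $(R',\eta')$-points. The claim, Markov's inequality, (15) and the separation of $X$ imply

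$$\theta_{R,\eta}(\mathbf\Sigma)\le[\mathbf 1_Z]+C\langle r_i\rangle .$$

Since $[1]\le1$, Proposition 3.4 and (11) now yield

$$\langle G_i\rangle=[G]\le3+C\langle r_i\rangle-\gamma\,\theta_{R,\eta}(\mathbf\Sigma).$$

We may take $\gamma\le1$. Substituting into (12),

$$E(\mathbf\Sigma,\sigma_\varepsilon)\ge3-\tfrac32\varepsilon+\big\langle B_i-C\varepsilon\sqrt{B_i}\big\rangle-C\varepsilon\langle D_i\rangle+\tfrac\gamma2\,\varepsilon\,\theta_{R,\eta}(\mathbf\Sigma).$$

The first average is at least $-C^2\varepsilon^2/4$. If $E(\mathbf\Sigma,\sigma_\varepsilon)>3$, then (5) is trivial. Otherwise (3) gives

$$\langle D_i\rangle=E(\mathbf\Sigma,|\cdot|_1)-3\le3(1+2\varepsilon)-3=6\varepsilon,\tag{17}$$

and (5) follows after renaming the constants. □

### 3.5 Tilting the faces

The lower bound treats each contact separately. To attain it, we must tilt all the contacts without tearing the foam or changing the volumes.

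Let $X$ be a $2\mathbb Z^3$-periodic cube tiling and $u$ a $2\mathbb Z^3$-periodic Lipschitz vector field. At almost every boundary point of a cube $c+Q$, let $e$ be the outer normal and $c+e+\delta$ the center of the neighboring cube. Define the tilt $\omega=-\nabla_{\rm tan}(u\cdot e)$.

**Proposition 3.7.** *Suppose that $|\omega|_\infty\le1$, and that $u$ has zero flux out of each cube. Then for small $\varepsilon$, a bi-Lipschitz map $\Phi=\mathrm{id}+\varepsilon u+O(\varepsilon^2)$ takes the tiling to a $2\mathbb Z^3$-periodic foam $\mathbf\Sigma$ with*

$$E(\mathbf\Sigma,\sigma_\varepsilon)=3-\frac\varepsilon2\Big\langle\int_{\partial(c+Q)}\delta\cdot\omega\,dH^2\Big\rangle+O(\varepsilon^2).\tag{18}$$

*Proof.* Let $Q_1,\dots,Q_8$ represent the cubes. For $b\le7$, solve a periodic Poisson equation to get a smooth periodic field $v_b$ whose divergence integrates to $1$ over $Q_b$, to $-1$ over $Q_8$, and to $0$ over the other six cubes. Set

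$$\Phi=\mathrm{id}+\varepsilon u+\sum_{b\le7}t_bv_b .$$

For $b\le7$, the volume of $\Phi(Q_b)$ is a polynomial in $(\varepsilon,t)$ of the form $1+t_b+O(\varepsilon^2+|t|^2)$. The implicit function theorem gives $t=O(\varepsilon^2)$ for which these seven volumes equal $1$. The eighth then equals $1$ as well.

On a contact, the image of the vector area element $e\,dH^2$ is $n\,dH^2$, where

$$n=(1+\varepsilon\operatorname{div}_{\rm tan}u)(e+\varepsilon\omega)+O(\varepsilon^2).$$

By (3), $\sigma_\varepsilon(e+\varepsilon\omega)=1$. Hence

$$\sigma_\varepsilon(n)-(e+\delta)\cdot n=-\varepsilon\,\delta\cdot\omega+O(\varepsilon^2).$$

Finally, let $c_i$ be the centers of the undeformed cubes. The flux of $x-c_i$ out of the $i$-th deformed cell is $3$, so (2) gives

$$\frac12\Big\langle\sum_j\int_{\Gamma_{ij}}(c_j-c_i)\cdot\nu_i\,dH^2\Big\rangle=3 .$$

Since $c_j-c_i=e+\delta$, the last two identities imply (18). □

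**Proof of Theorem 3.1(i).** Let

$$\psi(s)=\operatorname{dist}(s,\tfrac12+\mathbb Z)-\tfrac14,\qquad\zeta(s)=-\psi'(s)=\operatorname{sign}\sin2\pi s .$$

With indices modulo $3$, define

$$u_k(x)=\sin(\pi x_k)\big(\psi(x_{k+1})-\psi(x_{k+2})\big).$$

Then $|\omega|_\infty\le1$. Since $\psi$ has mean zero on every unit interval, $u$ has zero flux through every face of every cube.

We claim that $\delta\cdot\omega=|\delta|_1$ on all contacts of $X_{\rm WP}$. Both $u$ and $X_{\rm WP}$ are symmetric under $2\mathbb Z^3$, coordinate reflections and cyclic permutations. Contacts inside a column have $\delta=0$. So it suffices to check the plane $x_1=\frac12$ with $e=e_1$, where

$$\omega=(0,\ \zeta(x_2),\ -\zeta(x_3)).$$

On this plane, the center with $c_1=0$ has $c_2\in\mathbb Z$, and the center with $c_1=1$ has $c_3\in\mathbb Z$. If the latter cube belongs to a $2$-column then $\delta_2=\frac12\zeta(x_2)$, and otherwise $\delta_2=0$. If the former belongs to a $3$-column then $\delta_3=-\frac12\zeta(x_3)$, and otherwise $\delta_3=0$. This proves the claim.

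The integral in (18) is therefore $G(c)=3$ for every cube. □

## 4 Optimal Foams

### 4.1 Structure of near-minimizers

Theorem 3.1 describes every foam that does as well as $\mathbf\Sigma^\varepsilon_{\rm WP}$, so no existence or regularity theory for minimizers is needed. It also tolerates changes in the norm.

**Corollary 4.1.** *For all $R,\eta$ there is $C$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $0\le\rho\le\frac12$, and let $\sigma$ be a norm with $(1-\rho)\sigma_\varepsilon\le\sigma\le(1+\rho)\sigma_\varepsilon$. If a periodic foam satisfies $E(\mathbf\Sigma,\sigma)\le E(\mathbf\Sigma^\varepsilon_{\rm WP},\sigma)+\rho$, then*

$$\theta_{R,\eta}(\mathbf\Sigma)\le C(\varepsilon+\rho/\varepsilon).$$

*If it has $N$ cells per period and $CN(\varepsilon+\rho/\varepsilon)<1$, then every cell is an $(R,\eta)$ Weaire–Phelan cell.*

*Proof.* The hypotheses and Theorem 3.1(i) give $E(\mathbf\Sigma,\sigma_\varepsilon)\le3-\frac32\varepsilon+C\varepsilon^2+C\rho$. Apply (5), and note that $N\theta_{R,\eta}$ is an integer. □

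The energy hypothesis holds whenever $E(\mathbf\Sigma,\sigma)\le\kappa(\sigma)+\rho$. It also holds for any minimizer among foams with period lattice $2m\mathbb Z^3$, where $m$ is a positive integer. Taking $\rho=\varepsilon^2$ allows smooth, uniformly convex norms. For eight cells per cubic period, $\rho$ may be a small fixed multiple of $\varepsilon$, and every cell of a minimizer is still a Weaire–Phelan cell once $\varepsilon$ is small.

Periodicity can be replaced by a uniform bound on the diameters of the cells. Given such a partition and a large integer $L$, keep the cells contained in $[0,L]^3$. The rest of this cube has integer volume and lies in a boundary layer of volume $O(L^2)$. Cut it along the unit grid and regroup the pieces into unit volumes, using at most one more planar cut of a grid cube per new cell. The resulting $L\mathbb Z^3$-periodic foam has $O(L^2)$ extra energy per period. Since the constants in (5) do not depend on the period, (5) also holds for the energy density and defect fraction of the original partition in $[0,L]^3$, up to $O(1/L)$.

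### 4.2 Lattice tilings

We record a consequence of Section 3.4 for bounded periods. Let $\varepsilon\to0$ along a sequence, and consider foams with a fixed $N$ and with energy at most $3$. By (17), $\max_ir_i\to0$. So all cells are eventually regular, $\max_i|\Sigma_i\triangle Q_i|\to0$, and a subsequence of the sets of centers converges locally to a cube tiling. By (12),

$$E(\mathbf\Sigma,\sigma_\varepsilon)\ge3-\frac\varepsilon2\langle G_i\rangle-o(\varepsilon).\tag{19}$$

**Proposition 4.2.** *As $\varepsilon\to0$, the infimum of $E(\cdot,\sigma_\varepsilon)$ over foams with one cell per period is at least $3-\frac75\varepsilon-o(\varepsilon)$.*

*Proof.* By (19), it suffices to prove $G\le\frac{14}5$ for lattice cube tilings. By Minkowski's theorem [15], after a permutation of the coordinates such a lattice in $\mathbb R^3$ has a basis $(1,0,0)$, $(a,1,0)$, $(b,t,1)$ with $0\le t<1$. Let $f(s)=\frac14-\operatorname{dist}(s,\frac12+\mathbb Z)^2$, so that $f(s)=s(1-s)$ on $[0,1]$. Summing over the contacts gives

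$$\tfrac14G=f(t)+f(a)+(1-t)f(b)+t\,f(b-a).$$

Let $y_0,y_1,y_2$ be the distances of $a$, $-b$, $b-a$ from $\frac12+\mathbb Z$. Since $a$, $-b$ and $b-a$ add up to $0$, we have $y_0+y_1+y_2\ge\frac12$. By the Cauchy–Schwarz inequality,

$$y_0^2+(1-t)y_1^2+t\,y_2^2\ge\frac{f(t)}{4(1+f(t))}.$$

Therefore

$$\tfrac14G\le\tfrac12+f(t)-\frac{f(t)}{4(1+f(t))}\le\tfrac7{10},$$

because the middle expression increases with $f(t)$ and $f(t)\le\frac14$. □

## 5 An Energy Barrier

We now return to eight cells per cubic period. In [9], the Euclidean flow reached the Weaire–Phelan structure only with the help of noise. For $\sigma_\varepsilon$ we can prove that energy descent alone may fail.

Consider the layered cube tiling

$$X_{\rm L}=2\mathbb Z^3+\bigcup_{n=0,1}\big\{(n,0,0),\ (n+\tfrac12,1,0),\ (n+\tfrac14,\tfrac12,1),\ (n+\tfrac34,\tfrac32,1)\big\}.$$

Every cube has 14 contacts, as in Kelvin's foam. Apply Proposition 3.7 with $u_1=0$ and

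$$u_2=\sin(\pi x_2)\,\psi(x_1)-\cos(\pi x_2)\,\psi(x_1-\tfrac14),\qquad u_3=\sin(\pi x_3)\big(\psi(x_2)-\tfrac12\psi(2x_1)\big).$$

Again $|\omega|_\infty\le1$ on all contacts, and the flux through every face vanishes.

On $1$-contacts we have $\delta=0$, and on $2$-contacts $\delta\cdot\omega=\frac12$. On the plane $x_3=\frac12$ with $e=e_3$, we have $\omega=(-\zeta(2x_1),\zeta(x_2),0)$ and $\delta_2=\frac12\zeta(x_2)$, while the mean of $\delta_1$ over $x_2$ is $-\frac14\zeta(2x_1)$. So $\delta\cdot\omega$ has mean $\frac34$ on $3$-contacts. We obtain a foam $\mathbf\Sigma_{\rm L}^\varepsilon$ with

$$E(\mathbf\Sigma^\varepsilon_{\rm L},\sigma_\varepsilon)=3-\tfrac54\varepsilon+O(\varepsilon^2).$$

Define the distance between two $2\mathbb Z^3$-periodic foams as the least value of $\sum_{i=1}^8|\Sigma_i\triangle\Sigma_i'|$ over all choices and labelings of representative cells.

**Proposition 5.1.** *Let $a>0$, and let $\varepsilon$ be small enough in terms of $a$. Every continuous path of $2\mathbb Z^3$-periodic foams from $\mathbf\Sigma^\varepsilon_{\rm L}$ to a foam of energy at most $E(\mathbf\Sigma^\varepsilon_{\rm WP},\sigma_\varepsilon)$ contains a foam of energy greater than $3-(1+a)\varepsilon$.*

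*Proof.* Let $\mathcal T$ be the compact space of $2\mathbb Z^3$-periodic cube tilings. Let $\mathcal R\subset\mathcal T$ consist of the translates of the tilings $X(s)$ with $s\in(0,1)^3$.

The set $\mathcal R$ is open in $\mathcal T$. Indeed, a $k$-contact persists in nearby tilings, because $d_k$ must remain an integer. By Lemma 3.3, a nearby tiling therefore differs only by a translation and by slides of the three families of columns.

Next we compute the mean of $G$ in $X(s)$ by sections, as in Proposition 3.2. For $m\ne k$, half of the sections normal to $e_m$ consist of rows parallel to $e_k$ with relative shifts $\pm s_k$. Hence

$$\langle G\rangle=4\sum_{k=1}^3s_k(1-s_k).$$

On the boundary of $\mathcal R$ some $s_k$ is $0$ or $1$, so $\langle G\rangle\le2$ there. It follows that $\mathcal T_a=\{X\in\mathcal T:\langle G\rangle\ge2+2a\}$ is the disjoint union of the compact sets $\mathcal T_a\cap\mathcal R$ and $\mathcal T_a\setminus\mathcal R$.

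Suppose that, along a sequence $\varepsilon\to0$, there are paths of the stated kind whose energy never exceeds $3-(1+a)\varepsilon$. By (19) and the compactness noted before it, the distance from $\mathcal T_a$ tends to $0$ uniformly along these paths. Their starting points converge to $X_{\rm L}$. This tiling is not in $\mathcal R$, since it has no cube with 12 contacts.

By (19) and Theorem 3.1(i), every limit of the endpoints has $\langle G\rangle\ge3$. By Proposition 3.2, it is a translate of $X_{\rm WP}$ and so lies in $\mathcal R$. But a continuous path cannot pass from one of two disjoint compact sets to the other while staying sufficiently close to their union. This is a contradiction. □

In particular, for small $\varepsilon$, no continuous energy decreasing evolution of $2\mathbb Z^3$-periodic foams that starts at $\mathbf\Sigma^\varepsilon_{\rm L}$ can reach a minimizer.

## 6 Conclusion

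For an explicit family of nearly cubic surface tensions, we have solved Kelvin's problem to first order in the perturbation parameter, with no restriction on the shapes of the cells. The answer is the Weaire–Phelan arrangement. It is selected because it is the only cube tiling whose coordinate sections are all half-shifted brick walls, which are the square analogue of the honeycomb. Lattice tilings are worse at first order, and the energy landscape for eight cells contains a second well.

Two questions remain. The first is whether optimal foams at fixed small $\varepsilon$ are free of defects for arbitrarily large periods, which would require understanding the terms of order $\varepsilon^2$. The second is which tiling is selected by other perturbations of the cube, in particular by the norm dual to $(1-\varepsilon)|\cdot|_\infty+\varepsilon|\cdot|_2$. That family ends at Kelvin's original problem when $\varepsilon=1$.
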